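# Quickest Detection of Merging Communities in a Growing Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Growing networks are often monitored for changes in their community structure. We determine how quickly one such change can be detected.

Our model is a sparse stochastic blockmodel with $q$ communities that gains one vertex at each step. After an unknown time $\tau$, new vertices ignore the communities, which therefore begin to merge. We prove that the optimal detection delay has a sharp transition at the reconstruction threshold of an explicit random tree.

Above the threshold the delay is of order $\log\tau$, and we identify the constant for all but countably many values of the mean degree. Below the threshold the communities cannot be identified. Their merging can still be detected, but only after the network has grown by a factor $(\log\tau)^{1/J+o(1)}$, where $J$ is an explicit series.

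Both rates are attained by online algorithms that run in linear or nearly linear time. For large $q$ the threshold lies far below the Kesten–Stigum bound.

## 1 Introduction

Social, citation and computer networks acquire their vertices one at a time. An observer would like to know promptly when newcomers stop respecting the existing communities, and would like to avoid false alarms while waiting.

Wills and Meyer [1] posed this problem for a growing blockmodel, and proposed to detect the merging without finding the communities. Their test, based on effective resistances, notices a new cross-community edge when the degrees are superlogarithmic and the whole graph has far fewer cross-community edges than one vertex has neighbors. It examines a single step, and the graph is drawn afresh at each size. Two questions remain. How soon can the change be detected in one sparse graph that keeps growing, and in which cross-community edges are common? Is it really unnecessary to find the communities?

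The classical theory of quickest detection [2, 3] assumes that each observation supplies a positive amount of information. Online results for networks treat independent snapshots [4], and changepoint results for preferential attachment concern changes that alter the degrees [5, 6]. In our problem the limiting degree distribution does not change, and the information rate depends on hidden labels. It may be zero.

In the static blockmodel, recovering the labels is believed to be computationally hard below the Kesten–Stigum bound, even where it is statistically possible [7, 9]. Where recovery is impossible, short cycles govern the likelihood ratio in many cases [8, 10]. For growing graphs, Hajek and Sankagiri [11] derived a message passing algorithm and proposed seeding it by exhaustive search over the oldest vertices. Wang and Xu [12] recover the labels of central vertices in a planted forest model. Neither work gives detection delays.

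We answer both questions at constant mean degree, for any fixed number of communities, and against all detectors. Finding the communities is unnecessary for eventual detection. When they cannot be found, however, the delay jumps from logarithmic to superlinear in $\tau$. We know of no earlier determination of these delays.

Section 2 fixes notation and Section 3 defines the models. Section 4 states the theorem, and Section 5 discusses it. All proofs are in the Appendix.

## 2 Preliminaries and Notation

Fix $q\ge2$, $0<\lambda<1$ and $d>0$, and put $c=d\lambda^2$. For $a,b\in[q]=\{1,\dots,q\}$ let
$$\psi(a,b)=q\,\mathbf 1\{a=b\}-1,\qquad W(a,b)=1+\lambda\psi(a,b).$$
We write $\psi(a,b)=\phi(a)\cdot\phi(b)$, where $\phi:[q]\to\mathbb R^{q-1}$ has mean zero and identity covariance under the uniform law. The Euclidean norm is $|\cdot|$, and $C$ denotes a constant that may change from line to line.

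An event holds *with high probability* (w.h.p.) if its probability tends to 1. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$.

### 2.1 The Growth Kernel

Let $\kappa(x,y)=1/\max(x,y)$. For $0<\theta<1$,
$$\int_0^\infty\kappa(x,y)\,y^{-\theta}\,dy=\frac{x^{-\theta}}{\theta(1-\theta)},\tag{1}$$
and the corresponding sum over positive integers $y$ is smaller. Schur's test with $\theta=1/2$ shows that $\kappa$ has norm at most 4, both on $L^2(0,1)$ and as a matrix $\mathbf K=(\kappa(u,v))_{u,v\le n}$. Testing on $y^{-1/2}$ shows that its norm on $L^2(\delta,1)$ tends to 4 as $\delta\to0$.

For $\theta<1/2$, the function $f=x^{-\theta}/(1-\theta)$ solves $f=1+\theta(1-\theta)\kappa f$ in $L^2(0,1)$. Expanding $\int f=(1-\theta)^{-2}$ in powers of $\theta(1-\theta)$ gives
$$\langle1,\kappa^j1\rangle=\mathrm{Cat}_{j+1},\qquad \mathrm{Cat}_k=\frac1{k+1}\binom{2k}{k}.\tag{2}$$

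## 3 Graph Models

### 3.1 The Growing Blockmodel

**Definition 1 (Growing blockmodel).** Vertices $1,2,\dots$ receive independent uniform labels $\sigma_t\in[q]$. Given the labels, vertex $t$ sends to each $s<t$ an independent Poisson number of edges. The mean is
$$d\,W(\sigma_s,\sigma_t)/t\quad\text{if }t\le\tau,\qquad\qquad d/t\quad\text{if }t>\tau .$$
We write $G_n$ for the graph on $[n]$ and $\mathbb P_\tau$ for the law of the process. The labels are not observed.

The normal evolution is $\mathbb P=\mathbb P_\infty$. The law $\mathbb P_0$ is a Poisson version of the uniformly grown random graph [14]. Two parallel edges count as a cycle of length 2.

**Definition 2 (Detector).** A detector is a stopping time $T$ of $(G_n)$, possibly randomized. It may depend on $q,\lambda,d$. It has *level* $\alpha$ if $\mathbb P_\infty(T<\infty)\le\alpha$.

### 3.2 The Limiting Tree

**Definition 3 (Limiting tree).** In the random tree $\mathcal T_d$, the root $o$ has a uniform birth time in $(0,1]$ and a uniform label. The children of an individual born at $x$ have birth times forming a Poisson process on $(0,1]$ of intensity $d\,\kappa(x,y)\,dy$. A child of an individual labelled $a$ is labelled $b$ with probability $W(a,b)/q$.

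Children represent neighbors in the graph, so a child may be older than its parent.

Let $\eta_{d,R}$ be the conditional law of $\sigma_o$ given the tree and the labels of generations $R$ and beyond. It is a backward martingale in $R$, with limit $\eta_d$. By thinning, $h(d)=\mathbb E|\eta_d|^2$ is nondecreasing in $d$. The *reconstruction threshold* is
$$d_*=\inf\{d:\ h(d)>1/q\}.$$
We call $d$ *regular* if $h$ is continuous at $d$. All but countably many values are regular.

**Proposition 1.** *We have $1/(4\lambda)\le d_*\le1/(4\lambda^2)$. If $q=2$ then $d_*=1/(4\lambda^2)$. If $q\ge64/\lambda^2$ then $d_*\le5/\lambda$.*

The value $1/(4\lambda^2)$ is the Kesten–Stigum bound for this tree. The proposition adapts standard arguments [15, 16, 17].

## 4 Main Results

### 4.1 Informal Presentation

A newcomer carries evidence only if we know something about whether its neighbors share a label. Three observations determine how much we can know.

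1. The model looks the same at every scale. Knowledge of the oldest labels can therefore be pushed forward in time, all the way down to $d_*$.
2. Old vertices keep acquiring neighbors. Rough estimates for young vertices therefore give accurate labels for old ones, and the process can be repeated forever.
3. Below $d_*$, only vertices joined by a short path are appreciably correlated. Evidence arrives when a newcomer closes a short cycle, and a bounded amount accumulates each time the network doubles.

The first observation is related to threshold saturation in spatially coupled codes [13]. Here growth supplies the coupling, and no labels are given in advance.

### 4.2 The Optimal Delay

For probability vectors $\eta_1,\dots,\eta_k$ on $[q]$, set
$$\ell(\eta_1,\dots,\eta_k)=\frac1q\sum_{a=1}^q\prod_{i=1}^k(W\eta_i)_a .$$
Let $k$ be Poisson with mean $d$, and let the $\eta_i$ be independent copies of $\eta_d$. Define
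$$I=-\mathbb E\log\ell(\eta_1,\dots,\eta_k).$$
We have $\mathbb E\ell=1$ and $\ell(\eta_1,\eta_2)=1+\lambda^2(q\,\eta_1\cdot\eta_2-1)$. Hence $I>0$ when $d>d_*$.

With $\gamma_k=(q-1)\lambda^k$, define also
$$J=\frac12\sum_{k\ge2}\mathrm{Cat}_{k-1}\,d^k\,\bigl[\gamma_k-\log(1+\gamma_k)\bigr].$$
This series converges when $d<d_*$.

A detector can always bet on a sparse set of change times, so lower bounds require an average. We say that $g(\tau)\to0$ *in logarithmic mean* if $\frac1{\log N}\sum_{N<\tau\le N^2}g(\tau)/\tau\to0$.

**Theorem 1.** *Fix $\alpha,\varepsilon\in(0,1)$, and define*
$$n_\pm(\tau)=\begin{cases}\tau+(1\pm\varepsilon)\dfrac{\log\tau}{I}&\text{if } d>d_* \text{ and } d \text{ is regular},\\[2mm] \tau\,(\log\tau)^{(1\pm\varepsilon)/J}&\text{if } d<d_*.\end{cases}$$

*(i) There is a detector of level $\alpha$ with*
$$\liminf_{\tau\to\infty}\ \mathbb P_\tau\bigl(\tau<T\le n_+(\tau)\bigr)\ge1-\alpha .$$
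*It processes the first $n$ vertices in an expected $O(n)$ arithmetic operations if $d>d_*$, and $n(\log n)^{O(1)}$ if $d<d_*$.*

*(ii) For every detector, $\mathbb P_\tau(\tau<T\le n_-(\tau))\to0$ in logarithmic mean.*

**Remark 1.** The proof of (ii) does not use regularity, and any $d>d_*$ can be thinned to a regular value above $d_*$. The optimal delay is therefore of order $\log\tau$ for every $d>d_*$.

**Remark 2.** For two communities the transition is at $4d\lambda^2=1$. Below it $J<1/16$, so the network must grow by a factor of more than $(\log\tau)^{16}$ before the alarm.

## 5 Discussion

The lower bounds apply to every statistic, including those built from graph distances. Below $d_*$, no method can tell asymptotically better than chance whether two random vertices share a community (Corollary 1). Detection in that regime is thus detection without identification, which was the aim of [1], and Theorem 1 gives its price. Our sparse regime is different from the regime of [1] and does not contain it.

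For small $\lambda$ and large $q$, the ratio of $d_*$ to the Kesten–Stigum bound is at most $20\lambda$. Logarithmic delay is nevertheless achieved in linear time for all $d>d_*$. This is consistent with the conjectured hardness of the static model, because the detector starts while the network is small enough for exhaustive search.

We do not treat $d=d_*$, unknown parameters or partial merging. The constant in the linear running time is large, and we make no claim of practical efficiency.

## Appendix: Proof of the Main Result

### A.1 Seeds on the Tree

**Proof of Proposition 1.** Generation $R$ has expected size at most $(4d)^R$. A child copies its parent's label with probability $\lambda$, and otherwise draws a uniform label. If $4d\lambda<1$, the probability that a line of copies reaches generation $R$ tends to 0. Hence $d_*\ge1/(4\lambda)$.

For $q=2$, the mutual information between the root label and generation $R$ is at most $\lambda^{2R}$ times the size of that generation [15]. Hence $d_*\ge1/(4\lambda^2)$.

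Now suppose $4c>1$. For small $\delta$, the operator $c\kappa$ on $L^2(\delta,1)$ has top eigenvalue $z>1$, with a positive continuous eigenfunction $f$. Let
$$U_R=(\lambda/z)^R\sum_v f(x_v)\phi(\sigma_v),$$
summed over individuals of generation $R$ whose ancestral line has all its birth times in $(\delta,1]$. Given the root's time $x>\delta$ and label, $U_R$ has mean $f(x)\phi(\sigma_o)$. Its second moment $g_R(x)$ satisfies $g_R=(q-1)f^2+z^{-2}c\kappa g_{R-1}$, so $g_R$ is bounded in $L^2$. The correlation of $U_R$ with $\phi(\sigma_o)$ is therefore bounded below, and $h(d)>1/q$.

Finally, let $d=5/\lambda$ and $q\ge64/\lambda^2$. Keeping only children older than their parent leaves a Galton–Watson tree with Poisson($d$) offspring. Individuals of generation $R$ declare their labels. Any other individual declares $a$ if $a$ is the only label declared by at least two of its children. If its children are correct with probability at least $1/2$, then it is correct with probability at least
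$$\mathbb P\bigl(\mathrm{Poisson}(5/2)\ge2\bigr)-\frac{d^2}{2(q-1)}\ge0.71-0.2>\tfrac12 .$$
By induction the root is correct with probability at least $1/2>1/q$. ∎

The next lemma is where scale invariance enters.

**Lemma 1.** *Let $r>1$. Using only birth times, one can extract from $\mathcal T_{rd}$ a random subtree whose generation $k$ is born by time $r^{-k}$. Multiplying the times of generation $k$ by $r^k$ turns it into a copy of $\mathcal T_d$.*

*Proof.* Consider a retained individual of generation $k$ born at $x$. Retain its child born at $y$ with probability $\mathbf 1\{y\le r^{-k-1}\}\,\kappa(x,ry)/\kappa(x,y)$. With $x'=r^kx$ and $y'=r^{k+1}y$, the retained children have intensity $rd\,\kappa(x,ry)\,dy=d\,\kappa(x',y')\,dy'$ on $(0,1]$. ∎

The algorithm will know old labels only up to a small noise, and we show that a few extra edges compensate for it. Given $r>1$, fix $\rho\in(0,1)$ with
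$$r\rho^2\ge\rho+\frac{1-\rho}{1-\lambda},\tag{3}$$
and let $Q(a,b)=\rho\,\mathbf 1\{a=b\}+(1-\rho)/q$. A *tag* of a label $a$ is a sample from $Q(a,\cdot)$. Put $P=W/q$. The following is a comparison in the "less noisy" order (see [18]).

**Lemma 2.** *Let $X\in[q]$ be a label, $U$ a bounded random vector, and $\mathcal O$ other observations. Given all three, consider independent Poisson counts indexed by $b\in[q]$. The exact counts have means $\mu P(X,b)$, and the tagged counts have means $r\mu(PQ)(X,b)$. Then*
$$\mathbb E\bigl|\mathbb E[U\mid\mathcal O,\text{tagged counts}]\bigr|^2\ge\mathbb E\bigl|\mathbb E[U\mid\mathcal O,\text{exact counts}]\bigr|^2 .$$

*Proof.* Observe both kinds of counts, each with its own exposure in place of $\mu$. Given all observations, let $z_b$ be the covariance of $U$ with $P(X,b)$, and let $w_b\ge(1-\lambda)/q$ be the mean of $P(X,b)$.

Extend the exact exposure by $s$. One new point of type $b$ appears with probability $sw_b+O(s^2)$, and it moves the conditional mean of $U$ by $z_b/w_b+O(s)$. If no point appears, the mean moves by $O(s)$. So the second moment of the conditional mean grows by $s\,\mathbb E\sum_b|z_b|^2/w_b+O(s^2)$.

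Extending the tagged exposure instead gives
$$s\,\mathbb E\sum_b\frac{r\rho^2|z_b|^2}{\rho w_b+(1-\rho)/q}+O(s^2),$$
whose main term is at least as large by (3). Exchange one exposure for the other in $\mu/s$ steps, and let $s\to0$. ∎

Fix $d_*<d_0<d_1<d$ and $r=\sqrt{d_1/d_0}$. Given $\delta>0$, call the individuals born by time $\delta$ *seeds*, and give them independent tags. The *pruned tree* stops at seeds and at generation $R$.

Choose $R$ with $r^{-R}\le\delta$. The *belief* $\hat\eta$ is the conditional law of $\sigma_o$ given the pruned tree of $\mathcal T_{d_1}$ and its tags. It is computed by the recursion
$$\hat\eta_v(a)\propto\prod_{w\text{ child of }v}(W\hat\eta_w)_a ,\tag{4}$$
starting from $Q(\cdot,b)$ at a seed with tag $b$, and from the uniform law at other leaves. If the root is a seed, we set $\hat\eta$ uniform. We write $\mathbb E_x$ when the root is born at $x$.

**Lemma 3.** *There is $\theta_0>0$, independent of $\delta$, with $\mathbb E_x|\hat\eta|^2\ge1/q+\theta_0$ for all $x>\delta$. If $\mathcal T_{d_1}$ is obtained by thinning $\mathcal T_d$, then*
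$$\limsup_{\delta\to0}\mathbb E|\hat\eta-\eta_d|^2\le h(d)-h(d_0).$$

*Proof.* Condition on the non-seed part of the pruned tree and its birth times. At each of its individuals before generation $R$ in turn, use Lemma 2 to replace tagged seed children at rate $d_1$ by exactly labelled seed children at rate $rd_0$. Then thin the other edges to rate $rd_0$, and simulate the birth times and descendants of the seeds.

We now know $\mathcal T_{rd_0}$ to depth $R$, together with the labels of everyone in it born by time $\delta$. By Lemma 1 this contains a copy of $\mathcal T_{d_0}$ whose generation $R$ is fully labelled. Hence
$$\mathbb E_x|\hat\eta|^2\ge\mathbb E_x|\eta_{d_0}|^2\ge\mathbb E_1|\eta_{d_0}|^2>1/q .$$
The middle inequality follows by thinning the root's children. The last holds because a root born at time 1 has, with positive probability, a single child, whose birth time is uniform.

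For the second claim, fix $R_0$. Let $\bar\eta$ be the law of $\sigma_o$ given $\mathcal T_d$, the labels of all seeds, and the labels of generations $R_0$ and beyond. Then $\hat\eta$ is a conditional expectation of $\bar\eta$, so
$$\mathbb E|\bar\eta-\hat\eta|^2\le\mathbb E|\bar\eta|^2-h(d_0)+\delta .$$
As $\delta\to0$ we have $\bar\eta=\eta_{d,R_0}$ w.h.p. Now let $R_0\to\infty$. ∎

### A.2 Neighborhoods in the Growing Blockmodel

The next two statements are versions of the tree coupling in [8].

**Lemma 4.** *Fix $R$. Let $\sqrt n\le m<n$ and $\delta=m/n$, and tag the vertices of $[m]$ independently. Under $\mathbb P$, explore $G_n$ to depth $R$ from at most $\log^2n$ distinct vertices $t_i>m$, stopping at $[m]$.*

*Up to total variation $n^{-1/2+o(1)}$, the shapes, labels and tags found are those of disjoint independent pruned trees. Their roots may be born at any prescribed times $x_i$ with $\lceil nx_i\rceil=t_i$.*

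*Proof.* Give an individual born at $x$ the type $\lceil nx\rceil$. A non-seed of type $v$ has a Poisson number of children of type $w$, with mean $d\kappa(v,w)(1+O(1/m))$. The total mean is $O(\log n)$, so the forest $F$ has $\mathbb E|F|^2\le n^{o(1)}$. At a cost of $n^{o(1)}/m$, we may take the means to be exactly $d\kappa(v,w)$ and discard forests with a repeated type.

Fix a labelled and tagged forest with distinct types. Its probabilities in the graph and in the branching process differ only in the exponential factor of the Poisson law. In the graph, this factor is
$$\mathbb E\exp\Bigl(-d\sum\kappa(v,w)W(\sigma_v,\sigma_w)\Bigr).$$
The sum is over the pairs examined, and the expectation is over the labels outside $F$. Since $W$ has mean one in each argument, Jensen's inequality bounds this below by the factor for the branching process times $e^{-qd|F|^2/m}$. Sum over $F$. ∎

**Corollary 1.** *Fix $R$, and pick $k\le\log^2n$ independent uniform vertices. Let $B$ be the set of vertices at distance less than $R$ from them. W.h.p., the law of their labels given $G_n$ and the labels outside $B$ is $(1+o(1))\,\eta^1\otimes\dots\otimes\eta^k$, where the $\eta^i$ are independent copies of $\eta_{d,R}$.*

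*In particular, if $d<d_*$ and $u,v$ are uniform vertices, then $\mathbb E[\psi(\sigma_u,\sigma_v)\mid G_n]\to0$ in $L^2$.*

*Proof.* Apply Lemma 4 with $m=\lceil\sqrt n\rceil$. Since $\|\kappa\|\le4$, each tree contains $O(\sqrt\delta)$ seeds in expectation, so w.h.p. no seed is met.

The conditional law on $B$ is proportional to the product of $W$ over the edges meeting $B$, times the exponential factor. By Hoeffding's inequality, w.h.p. $|\sum_w\kappa(v,w)\psi(a,\sigma_w)|\le n^{-1/5}$ for all $v>m$ and all $a$. Also $|B|\le n^{o(1)}$ w.h.p. The exponential factor is therefore constant up to $1+o(1)$.

For the last claim, use Jensen's inequality and let $R\to\infty$. ∎

### A.3 Tracking the Communities Above the Threshold

Fix a large integer $K$, and put $\delta=K^{-2}$ and $m_j=K^jm_0$. Send each edge to the *main graph* with probability $d_1/d$, and otherwise to one of four *reserve graphs* $H_0,\dots,H_3$, chosen uniformly. Given the labels, these five graphs are independent. Each reserve graph has parameter $d_2=(d-d_1)/4$.

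The *tracker* starts from a guess for the labels of $[m_0]$, and passes it through $Q$ to obtain tags of order 0. Tags of order $j$ are carried by $[m_j]$.

*Beliefs.* Let $m_{j+1}<n\le m_{j+2}$, with $n$ a multiple of $K^2$. Run (4) for $R$ rounds along non-backtracking walks of the main graph on $[n]$, with seeds $[\delta n]$ and tags of order $j$. This gives beliefs $\hat\eta_t$ for $t\le n$ in linear time. Seeds receive the uniform belief as output.

*Votes.* At time $m_{j+2}$, sample $\hat\sigma_t$ from $\hat\eta_t$ for each $t\in(m_{j+1},m_{j+2}]$. For $s\le m_{j+1}$, let $V_i(s)$ be the most frequent value of $\hat\sigma_t$ along the $H_i$-edges from $s$ to that interval. Ties are broken uniformly.

Given the labels and the $\hat\sigma_t$, the numbers of such edges with value $b$ are independent Poisson variables with means $\Theta(\sigma_s,b)$, where
$$\Theta(a,b)=d_2\sum_{m_{j+1}<t\le m_{j+2}}\frac{W(a,\sigma_t)\,\mathbf 1\{\hat\sigma_t=b\}}{t}.$$
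So the votes are independent outputs of a single channel $M$ applied to the true labels. They depend on the main graph only through $M$.

*Calibration.* We estimate $M$ from repeated votes, as in [19]. For a matrix $M$ with unit row sums, put $F(M)_{ab}=\sum_eM_{ea}^2M_{eb}$ for $a\ne b$. As a function of the off-diagonal entries, $F$ has identity derivative at $M=\mathrm{Id}$. Fix a ball $\mathcal U$ around $\mathrm{Id}$ on which $F$ has a Lipschitz inverse, $M^{-1}$ is bounded, and $M^{-1}Q$ has positive entries.

Let $\hat F_{ab}$ be $q$ times the fraction of $s\le m_{j+1}$ with $(V_1,V_2,V_3)=(a,a,b)$. Set $\hat M=F^{-1}(\hat F)$ if $\hat F\in F(\mathcal U)$, and $\hat M=\mathrm{Id}$ otherwise. The tag of order $j+1$ of $s$ is $V_0(s)$ passed through the channel $\hat M^{-1}Q$.

Given $\zeta>0$, the *checkpoints* are the times $K^2\lceil(1+\zeta)^i\rceil$ that exceed $m_1$. We compare measures in the bounded Lipschitz distance.

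**Lemma 5.** *Let $K$ be large enough, and run the tracker with the correct guess under $\mathbb P$. With probability $1-O(m_0^{-1/4})$, at every checkpoint $n$ the empirical law of $(\sigma_t,\hat\eta_t)_{t\le n}$ is within $\zeta$ of the law of $(\sigma_o,\hat\eta)$.*

*Proof.* Let $\mathcal F_j$ contain all labels and the whole main graph. Let it also contain everything used to produce the tags of order $j$, except their own votes $V_0$ and the final randomization. Given $\mathcal F_j$, these tags are independent.

Let $A_j\in\mathcal F_j$ be the event that each has conditional law within total variation $m_j^{-1/4}$ of $Q(\sigma_s,\cdot)$. The event $A_0$ always holds.

Construct ideal tags whose conditional law given $\mathcal F_j$ is exactly $\bigotimes_sQ(\sigma_s,\cdot)$. Couple them so that, on $A_j$, each differs from the actual tag with conditional probability at most $m_j^{-1/4}$.

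Lemma 4 applies to the main graph with the ideal tags. Used with two roots, it shows that averages over $t\le n$ of bounded functions of $(t/n,\sigma_t,\hat\eta_t,\hat\sigma_t)$ have variance at most $n^{-1/2+o(1)}$, and have the means given by the tree. A pruned tree has $O(1)$ seeds in expectation. So, on $A_j$, returning to the actual tags changes an expected fraction $O(n^{-1/4})$ of the beliefs. Thus the probability that $A_j$ holds and such an average deviates by a fixed amount is $O(n^{-1/4})$.

Apply this to $\Theta$. By symmetry among the labels, the tree value of $\Theta(a,a)-\Theta(a,b)$ for $b\neq a$ is
$$d_2\lambda\int_{1/K}^1\frac{q\,\mathbb E_x|\hat\eta|^2-1}{q-1}\,\frac{dx}x\ \ge\ d_2\lambda\theta_0\log K .$$
The row sums of $\Theta$ are at most $qd_2\log K$. Chebyshev's inequality gives $M=\mathrm{Id}+O(1/\log K)$, which lies well inside $\mathcal U$ for large $K$.

We also have $\mathbb E|\hat F-F(M)|^2=O(1/m_{j+1})$. The new tags pass through the channel $M\hat M^{-1}Q$, so $\mathbb P(A_j\setminus A_{j+1})=O(m_j^{-1/4})$.

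Sum over $j$. Then sum over the checkpoints, using a finite net of test functions. ∎

### A.4 Overlaps Below the Threshold

In Sections A.4–A.6 we assume $d<d_*$. Then $c<1/4$ by Proposition 1.

For two labellings $\sigma,\sigma'$, put
$$\xi_s=\phi(\sigma_s)\otimes\phi(\sigma'_s),\qquad S_v=\xi_1+\dots+\xi_v .$$
Then $\xi_s\cdot\xi_t=\psi(\sigma_s,\sigma_t)\psi(\sigma'_s,\sigma'_t)$. When $\sigma,\sigma'$ are independent and uniform, the $\xi_s$ are independent, centered, and have identity covariance.

Let $\mathbb E_0$ average over the edges on a given set of pairs, drawn without regard to labels. Let $L_\sigma$ be the density of these edges under the labelling $\sigma$. The Poisson generating function gives
$$\mathbb E_0[L_\sigma L_{\sigma'}]=\exp\Bigl(c\sum_{\text{pairs }\{s,t\}}\kappa(s,t)\,\xi_s\cdot\xi_t\Bigr).\tag{5}$$

Let $p_t$ be the density of the edges sent by $t$ given $G_{t-1}$, under $\mathbb P$. With $\sigma'$ sampled from the posterior given $G_{t-1}$, identity (5) yields
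$$\mathbb E\,\mathbb E_0(p_t-1)^2=\mathbb E\,e^{c\,\xi_t\cdot S_{t-1}/t}-1=\frac{c^2\,\mathbb E|S_{t-1}|^2}{2t^2}+O\Bigl(\frac{\mathbb E|S_{t-1}|^3}{t^3}\Bigr).\tag{6}$$

For a set $B$ of pairs of labellings, let $Z_N(B)$ be the average of $L_{\sigma'}(G_N)\mathbf 1_B(\sigma,\sigma')$ over uniform $\sigma'$. Here $\sigma$ is the true labelling. We write $Z_N$ when there is no restriction.

We first show that large overlaps have exponentially small weight. It is essential that the rate does not depend on $K$.

**Lemma 6.** *For every $\beta>0$ there is $b>0$ with the following property. For every fixed $K$, uniformly over $t\le N\le Kt$, we have $Z_N(|S_t|>\beta t)\le e^{-bt}$ with overwhelming probability as $t\to\infty$.*

*Proof.* Fix $d'\in(d,d_*)$. By Corollary 1, the quantity (6) tends to 0 at parameter $d'$. By the chain rule, the relative entropy of $G_N$ under $\mathbb P$ with respect to $\mathbb P_0$ is then $o(N)$ at that parameter.

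Split this denser graph into $G_N$ with parameter $d$, a graph $H$ on $[t]$ with means $(d'-d)W/t$, and a discarded remainder. Let $L^y_{\sigma'}(H)$ be the density of $H$ with $\lambda$ replaced by a small $y>0$. Given $\sigma$ and $G_N$, the mean of $\log L^y_{\sigma'}(H)$ is
$$\frac{d'-d}t\sum_{s<s'\le t}\bigl[(1+\lambda\psi)\log(1+y\psi')-y\psi'\bigr]\ \ge\ a\frac{|S_t|^2}t-Ca^2t-C .$$
Here $\psi,\psi'$ are evaluated at the pair $s,s'$ under $\sigma,\sigma'$, and $a=(d'-d)\lambda y/2$.

The average over $\sigma'$ of $L_{\sigma'}(G_N)L^y_{\sigma'}(H)$ has mean one under $\mathbb P_0$. Its expected logarithm under $\mathbb P$ is therefore at most the relative entropy, which is $o(t)$. The logarithm of an average of exponentials is convex, so Jensen's inequality in $H$ gives
$$\mathbb E\Phi\le Ca^2t+o(t),\qquad \Phi=\log\Bigl(q^{-N}\sum_{\sigma'}L_{\sigma'}(G_N)\,e^{a|S_t|^2/t}\Bigr),$$
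where $C$ does not depend on $K$.

Construct $G_N$ by thinning a graph with means $qd\kappa$. Then $\Phi$ is a function of $N$ independent blocks, each holding the label of one vertex and its potential edges to older vertices. Resampling a block changes $\Phi$ by at most a constant times one plus the potential degrees of that vertex before and after. This has $L^p$ norm $O_p(\log N)$.

Burkholder's inequality gives $\|\Phi-\mathbb E\Phi\|_p=O_p(\sqrt N\log N)$. So $\Phi\le2Ca^2t$ w.o.p. Choose $a\le\beta^2/(4C)$ and $b=a\beta^2/2$. ∎

The next proof is a second moment argument restricted to small overlaps, as in [10], carried out on all scales at once.

**Lemma 7.** *Sample $\sigma'$ from the posterior given $G_n$. For every $\epsilon>0$, w.o.p. $|S_v|\le n^\epsilon\sqrt v$ for all $v\le n$.*

*Proof.* The probability of a set $B$ of pairs is $\mathbb E[Z_n(B)/Z_n]$, and $\mathbb P(Z_n\le x)\le x$. So for any event $\Omega$,
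$$\mathbb P(B)\le\mathbb P(\Omega^c)+2\sqrt{\mathbb E[\mathbf 1_\Omega Z_n(B)]}.\tag{7}$$

By (5), averaging $L_{\sigma'}$ over the edges that arrive after time $N$ produces the weight
$$A_N=\exp\Bigl(c\sum_{N\le v<n}\frac{\xi_{v+1}\cdot S_v}{v+1}\Bigr).$$
Write $\mathbb E^\otimes$ for expectation over independent uniform $\sigma,\sigma'$. We have $\log\mathbb E^\otimes e^{z\cdot\xi}=|z|^2/2+O(|z|^3)$ and $(c+\frac14)^2<\frac14$. Hence there is $\beta\in(0,\frac18)$ such that, for every vector $S$ with $|S|\le\beta v$,
$$\mathbb E^\otimes\exp\Bigl(\frac{c\,\xi\cdot S}{v+1}+\frac{|S+\xi|^2}{8(v+1)}\Bigr)\le\exp\Bigl(\frac{|S|^2}{8v}-\beta\frac{|S|^2}{v^2}+\frac Cv\Bigr).$$
Put $\mathcal E_N=\sum_{N\le v<n}|S_v|^2/v^2+|S_n|^2/n$. Iterating gives
$$\mathbb E^\otimes\bigl[A_Ne^{\beta\mathcal E_N};\ |S_v|\le\beta v\text{ for }N\le v<n\ \big|\ \xi_1,\dots,\xi_N\bigr]\le n^Ce^{|S_N|^2/(8N)}.\tag{8}$$

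Let $t^*$ be the last $t\le n$ with $|S_t|>\beta t$. It exists because $|S_1|=q-1$. Bound the first $t+1$ steps trivially and the rest by (8). This gives $\mathbb E^\otimes[A_1e^{\beta\mathcal E_1};\,t^*=t]\le n^Ce^{Ct}$. By (7), there is $C_1$ such that w.o.p.
$$\mathcal E_1\le C_1\max(t^*,n^\epsilon).\tag{9}$$

We next exclude $t^*=t\ge n^\epsilon$. Take $b$ from Lemma 6, and then choose $K$ with $C_1/\log(K/2)\le b$. If $Kt<n$, then (9) provides some $N\in(t,Kt]$ with $|S_N|^2/N\le bt$. If $Kt\ge n$, take $N=n$.

Let $B_{t,N}$ be the corresponding set of pairs, and let $\Omega$ be the event of Lemma 6. Conditioning on $G_N$ and the labels of $[N]$, and using (8) when $N<n$, we obtain
$$\mathbb E[\mathbf 1_\Omega Z_n(B_{t,N})]\le e^{-bt}\,n^Ce^{bt/8}.$$
By (7) and a union bound over $t$ and $N$, w.o.p. $t^*<n^\epsilon$.

Thus w.o.p. $\mathcal E_1\le C_1n^\epsilon$. On this event, summation by parts gives $A_1\le e^{c\mathcal E_1/2}\le e^{Cn^\epsilon}$. For independent labellings, Hoeffding's inequality bounds the probability of $|S_v|>n^\epsilon\sqrt v$ by $Ce^{-n^{2\epsilon}/C}$. A last application of (7) finishes the proof. ∎

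We now sharpen this bound by removing one vertex at a time.

**Lemma 8.** *For some $\epsilon>0$,*
$$\mathbb E|S_n|^2\le(q-1)^2\sum_{j\ge0}c^j\,\mathbf 1^{\mathsf T}\mathbf K^j\mathbf 1+O(n^{1-\epsilon}).$$

*Proof.* Choose $\theta<1/2$ with $\theta(1-\theta)>c$, and put $\epsilon=(1/2-\theta)/6$. Let
$$C_{uv}=\mathbb E[\psi(\sigma_u,\sigma_v)\mid G_n],\qquad\chi(u)=\sum_v\mathbb EC_{uv}^2=\mathbb E[\xi_u\cdot S_n].$$
With $c_n=c/(1-n^{-\epsilon})$, we claim that
$$\chi(u)\le(q-1)^2+c_n\sum_w\kappa(u,w)\chi(w)+Cn^{1/2+5\epsilon}/u.\tag{10}$$

For $u\le n^{2\epsilon}$ this follows from Lemma 7. Otherwise let $G'=G_n-u$, and put $S'=S_n-\xi_u$ and $Y=\sum_{w\ne u}\kappa(u,w)\xi_w$. Lemma 7 and summation by parts give $\|S'\|_p\le n^{1/2+o(1)}$ and $\|Y\|_p\le n^{o(1)}/\sqrt u$ for every $p$.

Write $\mathbb E'$ when $\sigma'$ is instead sampled given $G'$. Even powers of $|S'|$ and $|Y|$ are positive combinations of products $g(\sigma)g(\sigma')$, and so is $S'\cdot Y$. By Jensen's inequality, their expectations can only decrease under $\mathbb E'$. Hence
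$$\mathbb E'[S'\cdot Y]\le\sum_w\kappa(u,w)\chi(w),$$
and w.o.p. $|S'|\le n^{1/2+\epsilon}$ and $|Y|\le n^\epsilon/\sqrt u\le1$. Also $|Y|=O(\log n)$ always. Under $\mathbb E'$, the vector $\xi_u$ is independent of $(S',Y)$, centered, and has identity covariance.

Let $L_\sigma$ now be the density of the edges at $u$. Holding those edges fixed, let $p$ and $x_v$ be the averages of $L_\sigma$ and $\psi(\sigma_u,\sigma_v)L_\sigma$ under the posterior given $G'$. Then $C_{uv}=x_v/p$, and (5) gives
$$\mathbb E\,\mathbb E_0\sum_{v\ne u}x_v^2=\mathbb E'\bigl[(\xi_u\cdot S')e^{c\,\xi_u\cdot Y}\bigr]=c\,\mathbb E'[S'\cdot Y]+O(n^{1/2+3\epsilon}/u),$$
$$\mathbb E\,\mathbb E_0(p-1)^2=\mathbb E'e^{c\,\xi_u\cdot Y}-1=O(n^{2\epsilon}/u).$$

The true law of the edges at $u$ has density $p$. So the event $p<1-n^{-\epsilon}$ has probability $O(n^{4\epsilon}/u)$, and by Lemma 7 it contributes $O(n^{1/2+5\epsilon}/u)$ to $\chi(u)$. Off this event, $pC_{uv}^2\le x_v^2/(1-n^{-\epsilon})$. Since $C_{uu}=q-1$, this proves (10).

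By (1), the matrix $(\mathrm{Id}-c_n\mathbf K)^{-1}$ is nonnegative, and its $u$-th column sum is $O((n/u)^\theta)$. Apply it to (10) and sum over $u$. The error terms contribute $O(n^{1/2+\theta+5\epsilon})=O(n^{1-\epsilon})$. Replacing $c_n$ by $c$ costs the same amount, because $\mathbf 1^{\mathsf T}\mathbf K^j\mathbf 1\le4^jn$. ∎

### A.5 The Cycle Statistic Under the Null Hypothesis

Choose a nondecreasing $R_t=O(\log\log t)$ with $(4c)^{R_t}\le(\log t)^{-8}$. A cycle is *closed* by its youngest vertex $t$. It is *short* if its length is at most $R_t$.

Let $\mu_k(t)$ be the expected number of $k$-cycles closed by $t$ under $\mathbb P_0$. The product of $W$ has mean 1 along a path, and mean $1+\gamma_k$ around a $k$-cycle. Under $\mathbb P_\tau$ the expected number is therefore $(1+\gamma_k)\mu_k(t)$ if $t\le\tau$, and $\mu_k(t)$ if $t>\tau$.

**Lemma 9.** *With $\mathbf K$ of size $t-1$,*
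$$\mu_k(t)\le\frac{d^k}{2t^2}\,\mathbf 1^{\mathsf T}\mathbf K^{k-2}\mathbf 1\le\frac{(4d)^k}t .$$
*For $k\le R_t$ the first inequality loses at most $t^{-2+o(1)}$. For fixed $k$, $t\mu_k(t)\to\frac12\mathrm{Cat}_{k-1}d^k$.*

*Under every $\mathbb P_\tau$, the expected number of pairs of distinct intersecting short cycles whose union has youngest vertex $t$ is at most $t^{-2+o(1)}$.*

*Proof.* A connected multigraph with $v$ vertices and at least $v$ edges has a spanning unicyclic subgraph. So each vertex can be assigned its own incident edge. Bound $\kappa$ on that edge by the reciprocal of the vertex, and on the other edges by 1. The sum of $\prod\kappa$ over all placements in $[t]$ is then at most $(1+\log t)^v$.

The middle expression in the lemma counts walks where $\mu_k(t)$ counts paths. The bound just proved controls the walks with a repeated vertex. The limit follows from (2) by dominated convergence.

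For the union of two cycles, first assign one edge at $t$ to $t$. What remains is connected and contains a cycle, so $t$ receives a second edge. This gives $t^{-2}(1+\log t)^{2R_t}$. The edge means are at most $qd\kappa$, and the number of possible shapes is $R_t^{O(R_t)}=t^{o(1)}$. ∎

Let $X_t$ be the sum of $\gamma_k$ over the short cycles closed by $t$, where $k$ is the length of the cycle. Let $\bar X_t=\mathbb E_0X_t$, averaging only over the edges sent by $t$. Define
$$\tilde p_t=\begin{cases}1+X_t-\bar X_t&\text{if }\bar X_t\le1/2,\\1&\text{otherwise,}\end{cases}\qquad\Lambda(m,n)=-\sum_{m<t\le n}\log\tilde p_t .$$

The pairs of cycles that use four distinct edges at $t$ contribute exactly $\bar X_t^2$ to $\mathbb E_0X_t^2$. So Lemma 9 gives, under every $\mathbb P_\tau$,
$$\mathbb E_\tau\bar X_t^2\le t^{-2+o(1)}.\tag{11}$$

Let $\tilde{\mathbb P}_m$ be the law of the graph process that follows $\mathbb P$ until time $m$ and uses the densities $\tilde p_t$ afterwards.

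**Lemma 10.** *The total variation distance between $\mathbb P$ and $\tilde{\mathbb P}_m$, as laws of the whole sequence $(G_n)$, is $O((\log m)^{-3})$.*

*Proof.* Put $v_t=\sum_{2\le k\le R_t}\gamma_k^2\mu_k(t)$. By (6) and Lemmas 7–9,
$$\mathbb E\,\mathbb E_0(p_t-1)^2\le v_t+O\bigl(t^{-1}(\log t)^{-8}\bigr).$$
The expected cycle counts give
$$\mathbb E\,\mathbb E_0[(p_t-1)(X_t-\bar X_t)]=v_t,\qquad\mathbb E\,\mathbb E_0(X_t-\bar X_t)^2\le v_t+t^{-2+o(1)}.$$
The three main terms cancel, leaving
$$\mathbb E\,\mathbb E_0(p_t-1-X_t+\bar X_t)^2=O\bigl(t^{-1}(\log t)^{-8}\bigr).$$

The quantity $\mathbb E_0(p_t-1)^2$ is always bounded, by (5). Together with (11), this gives the same estimate for $\mathbb E\,\mathbb E_0(p_t-\tilde p_t)^2$.

Since $\tilde p_t\ge1/2$, the relative entropy of step $t$ is at most twice this quantity. Sum over $t>m$ and apply Pinsker's inequality. ∎

### A.6 The Cycle Statistic Under the Alternate Hypothesis

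**Lemma 11.** *Suppose $m\ge\tau$, $m\to\infty$ and $n/m\to\infty$. Then $\Lambda(m,n)/\log(n/m)\to J$ in $\mathbb P_\tau$-probability.*

*Proof.* By Lemma 9 and (11), w.h.p. no vertex after $m$ closes two short cycles, and $\sum_{t>m}(\bar X_t^2+X_t\bar X_t)\to0$ in probability. Let $N_k$ count the short $k$-cycles closed during $(m,n]$. Then w.h.p.
$$\Lambda(m,n)=\sum_kN_k\bigl[\gamma_k-\log(1+\gamma_k)\bigr]-\sum_{m<t\le n}(X_t-\bar X_t)+o(1).$$

The second sum is a martingale with variance $O(\log(n/m))$. In the first sum, the terms with $k>k_0$ have total mean $O((4c)^{k_0}\log(n/m))$.

For fixed $k$, Lemma 9 gives $\mathbb E_\tau N_k\sim\frac12\mathrm{Cat}_{k-1}d^k\log(n/m)$. Vertex-disjoint cycles are independent, so the same lemma gives $\operatorname{Var}N_k\le\mathbb E_\tau N_k+o(1)$. Apply Chebyshev's inequality and let $k_0\to\infty$. ∎

### A.7 Proof of Theorem 1

We have $\mathbb P_\tau(T\le\tau)=\mathbb P(T\le\tau)$. For (i) it therefore suffices to find a detector of level $\alpha$ with $T\le n_+(\tau)$ w.h.p. under $\mathbb P_\tau$. For (ii), write $E_\tau=\{\tau<T\le n_-(\tau)\}$.

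**The detector for $d>d_*$.** Fix a small $\varepsilon_1>0$. Define the *score* $f=-\log\ell$ on tuples of length at most $D$, and $f=0$ on longer tuples. It is bounded and continuous.

For a subprobability measure $\nu$ on pairs (label, belief), define two quantities:

- $I(\nu)$ is the mean of $f$ when the beliefs come from a Poisson process of intensity $d\,\nu$.
- $\Gamma(\nu)$ is the mean of $e^f$ when the intensity is $d\,W(a,\cdot)\,\nu$, with $a$ uniform.

Both are uniformly continuous in $\nu$. Let $\nu_*$ be the law of $(\sigma_o,\eta_d)$. At $\nu_*$, the beliefs in the second experiment have density $\ell$ with respect to the first, so $\Gamma(\nu_*)=1$.

We choose the parameters in order. Take $D$ so that $I(\nu_*)\ge I-\varepsilon_1$. Take $\zeta$ so that both functionals vary by at most $\varepsilon_1$ over distance $5\zeta$. By regularity and Lemma 3, take $d_0,d_1$ and then $K$ so that the law of $(\sigma_o,\hat\eta)$ is within $\zeta$ of $\nu_*$. The size $m_0$ is chosen last.

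Run one tracker for each of the $q^{m_0}$ guesses. At a checkpoint, each tracker computes $\hat I$, the value of $I(\cdot)$ at its empirical law, to accuracy $\varepsilon_1$. This needs only a histogram of its beliefs.

For each $t$ from the first checkpoint on, let $k_t=\lfloor(1+\varepsilon)\log t/I\rfloor$. Score the arrivals in $(t,t+k_t]$ using the beliefs of the last checkpoint not exceeding $t$, and uniform beliefs for later vertices. For large $m_0$, the empirical law stays within $3\zeta$ of its value at that checkpoint. *Reject* the tracker if the total score is at least $k_t(\hat I-3\varepsilon_1)$. Let $T$ be the first time at which every tracker has been rejected.

Under $\mathbb P_\tau$, consider the window starting at $\tau$. Given the past, its scores are independent and bounded, with means at least $\hat I-2\varepsilon_1$. This holds whatever the guess was. So w.h.p. every tracker is rejected by time $\tau+k_\tau\le n_+(\tau)$.

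Under $\mathbb P$, consider the correct tracker at a checkpoint where the conclusion of Lemma 5 holds. Then $\hat I\ge I-3\varepsilon_1$. Given the past, including past labels, each $e^f$ has mean at most $e^{\varepsilon_1}$. By Markov's inequality, the window starting at $t$ causes rejection with probability at most
$$e^{-k_t(I-7\varepsilon_1)}=O(t^{-1-\varepsilon/2}),$$
provided $\varepsilon_1$ is small. Summing over $t$ and adding the error in Lemma 5 gives level $\alpha$ for large $m_0$.

Checkpoints and voting times are geometrically spaced, and each costs linear time. Window totals are obtained from prefix sums. The expected total cost is $O(n)$.

**The lower bound for $d>d_*$.** We use a change of measure, as in [3]. Let $I_R$ be defined like $I$, with $\eta_{d,R}$ in place of $\eta_d$. Since $I_R\to I$, we can fix $R$ with $(1-\varepsilon)I_R<(1-\varepsilon/2)I$.

Under $\mathbb P_\tau$, w.h.p. the arrivals in $(\tau,n_-(\tau)]$ send $O(\log\tau)$ edges, all to independent uniform vertices of $[\tau]$. Let $B$ be the set of Corollary 1 for these vertices in $G_\tau$, and reveal the labels of $[\tau]\setminus B$ as well.

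For these enlarged observations, $d\mathbb P/d\mathbb P_\tau$ is the conditional expectation of the density $L_\sigma$ of the new edges. Its exponential factor is $1+o(1)$, because w.h.p. the label frequencies on $[\tau]$ are $1/q+O(\tau^{-1/3})$. By Corollary 1, the ratio is w.h.p. $1+o(1)$ times a product of independent copies of $\ell$, one per arrival, built from $\eta_{d,R}$.

By the law of large numbers, the ratio is w.h.p. at least $\tau^{-1+\varepsilon/2}$. Hence
$$\mathbb P_\tau(E_\tau)\le\tau^{1-\varepsilon/2}\,\mathbb P(E_\tau)+o(1).$$
For any value of $T$, only $O(\log N)$ of the events $E_\tau$ with $\tau\le N^2$ occur. The logarithmic mean of the right side is therefore $O(N^{-\varepsilon/2})+o(1)$.

**The detector for $d<d_*$.** Stop at the first $n$ such that
$$\Lambda(2^j,n)\ge(1+\varepsilon/2)\log j\quad\text{for some }j\ge j_0\text{ with }2^j<n.$$
Under $\tilde{\mathbb P}_{2^j}$, the process $e^{\Lambda(2^j,n)}$ is a nonnegative martingale of mean one. By the maximal inequality and Lemma 10, the false alarm probability is at most
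$$\sum_{j\ge j_0}\bigl(j^{-1-\varepsilon/2}+Cj^{-3}\bigr),$$
which is below $\alpha$ for large $j_0$.

Under $\mathbb P_\tau$, take $2^j\in[\tau,2\tau)$. Lemma 11 gives $\Lambda(2^j,n_+(\tau))=(1+\varepsilon+o(1))\log j$ w.h.p., so $T\le n_+(\tau)$ w.h.p.

Both $X_t$ and $\bar X_t$ are maintained by enumerating short paths as they appear. The expected number of these in $G_n$ is at most $n\sum_{k\le R_n}(4d)^k=n(\log n)^{O(1)}$.

**The lower bound for $d<d_*$.** Up to time $n_-(\tau)$, we have $d\mathbb P_\tau/d\tilde{\mathbb P}_\tau=e^{\Lambda(\tau,n_-(\tau))}$. By Lemma 11 this is at most $(\log\tau)^{1-\varepsilon/2}$ w.h.p. under $\mathbb P_\tau$. Lemma 10 then gives
$$\mathbb P_\tau(E_\tau)\le(\log\tau)^{1-\varepsilon/2}\,\mathbb P(E_\tau)+o(1).$$
For any value of $T$, $\sum_{N<\tau\le N^2}\mathbf 1_{E_\tau}/\tau=O(\log\log N)$. The logarithmic mean of the right side is therefore $O((\log N)^{-\varepsilon/2}\log\log N)+o(1)$. ∎
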